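# Accuracy of Leave-One-Out Kriging at Random Sites for an Arbitrary Spatio-Temporal Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Kriging predictors are commonly tuned and compared through their leave-one-out errors. Existing guarantees for this practice restrict the true field or require a stable predictor. We determine when it works for a given working covariance, with no assumption on the field, provided that the sites are sampled at random independently of it. The answer depends on one number κ, the expected mean square of the partial correlations that the working covariance assigns to the sites. Under Poisson sampling, for bounded scores that are Lipschitz on a relative scale, the worst-case mean squared error of leave-one-out validation has exact order κ, with absolute constants. The lower bound needs continuity of the covariance apart from a nugget, and it is attained by the Gaussian field with that covariance. Thus misspecification costs at most a constant factor. For a fixed number of independent sites, and under the same continuity, the standardized residuals are consistent uniformly over all fields if and only if κ → 0. Under Poisson sampling with ν expected sites, every covariance with variance-to-nugget ratio at most A has κ ≤ 3/ν + ν^(−1/2) log A. We apply these bounds to conditional coverage of prediction intervals and to selection among finitely many covariances.

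**KEYWORDS:** cross-validation, kriging, misspecification, partial correlation, spatio-temporal data

## 1 | INTRODUCTION

A fitted spatio-temporal covariance can rarely be compared with the truth, so it is usually judged by leave-one-out (LOO) kriging [1]. Yang and Qiu [2] give a clear instance. They estimate the covariance nonparametrically because stationarity and parametric forms are hard to verify. They then use the LOO kriging error to choose their covariance bandwidths and to compare methods on disease data. Their theorems do not cover this criterion, and they reject ordinary LOO validation for the mean because the data are correlated. Whether LOO validation can be trusted for dependent data is also debated in applications [3,4]. This paper asks exactly when LOO kriging can be trusted if nothing is known about the field.

There are two main lines of earlier work. The first assumes a model for the truth. Stein [5] and Bachoc [6] studied cross-validation for Gaussian processes. The latter allows a misspecified parametric covariance at random sites, under increasing-domain asymptotics. Patil et al [7] showed that LOO residuals recover the prediction error distribution of ridge regression under a random-matrix model; see also [8].

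The second line assumes stability, meaning that removing one observation has little effect on a typical prediction [9–11]. Stability yields prediction intervals with coverage conditional on the data [12,13], a property that can fail for general algorithms [14]. A related condition has been used for blocked spatial validation [15]. The usual stability bounds for kriging deteriorate polynomially as the nugget shrinks. They also measure errors on an absolute scale, which says little when the errors themselves tend to zero. Moreover, stability is not necessary in general [16]. To our knowledge, no necessary and sufficient condition for kriging has been given.

We give such a condition, with finite-sample upper and lower bounds. The main observation is that two sites cannot both have a large relative effect on each other's kriging errors unless their partial correlation is large. The product of the two effects is at most the squared partial correlation, whatever the data are. We combine this with two known tools. One is the Kabanov–Skorohod isometry for Poisson processes [17], which has been used for point process residuals [18]. The other is the telescoping argument known as the pinning lemma [19,20].

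Section 2 describes the setting and Section 3 states the theorems. Examples are given in Section 4 and applications in Section 5. Section 6 discusses limitations. The proofs are in the Appendix.

## 2 | SPATIO-TEMPORAL KRIGING AND ITS VALIDATION

### 2.1 | The data and the predictor

Let $P$ be a distribution without atoms on a Borel subset $\mathcal X$ of a Euclidean space. In the main case, $x=(t,\boldsymbol s)$, the time $t$ is uniform on $\{t_1,\dots,t_n\}$, and $\boldsymbol s$ has a density on $\Omega\subset\mathbb R^2$. We consider two designs for the set $S=\{x_1,\dots,x_N\}$ of observed sites.

- **(Design-P)** $S$ is a Poisson process with intensity $\nu P$, where $\nu\ge1$. In the main case, the numbers of locations at the $n$ times are independent Poisson variables with mean $\nu/n$.
- **(Design-N)** $S=S_N$ consists of a fixed number $N\ge2$ of independent draws from $P$.

To allow measurement error, every site carries its own independent $N(0,1)$ mark $u$, and the observed value is $y(x,u)$. The *field* $y$ is any jointly measurable random function that is independent of the sites and marks. No moment, smoothness, mixing or stationarity condition is imposed on it. Marks are suppressed below, and integration over $P$ includes integration over the mark.

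The analyst uses a measurable working mean $\lambda$ and a working covariance

$$V(x,x')=V_0(x,x')+\tau^2(x)\,\mathrm I(x=x'),\qquad \sigma^2(x)=V(x,x).$$

Here $V_0$ is a measurable positive semidefinite kernel, and the measurable nugget $\tau^2$ may vanish. We assume that the matrix $\mathbf V_S$ is nonsingular for every finite $S$. Both $\lambda$ and $V$ are nonrandom until Section 5.2, and neither need be related to $y$.

For $x,x'\notin S$, the kriging error and the working conditional covariance are

$$e(x|S)=y(x)-\lambda(x)-\mathbf V_{xS}\mathbf V_S^{-1}(\mathbf y_S-\boldsymbol\lambda_S),\qquad V(x,x'|S)=V(x,x')-\mathbf V_{xS}\mathbf V_S^{-1}\mathbf V_{Sx'}.$$

Write $v(x|S)=V(x,x|S)$ and define

$$z(x|S)=\frac{e(x|S)}{v(x|S)^{1/2}},\qquad \rho(x,x'|S)=\frac{V(x,x'|S)}{\{v(x|S)v(x'|S)\}^{1/2}}.$$

We call $e$ the *raw* error and $z$ the *standardized* error.

When $V_0$ is continuous, the *working Gaussian field* is $y(x,u)=\lambda(x)+W(x)+\tau(x)u$, where $W$ is a measurable centered Gaussian field with covariance $V_0$. For this field the working model is exactly correct.

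### 2.2 | The leave-one-out criterion

For a score function $\varphi$, put $f(x|S)=\varphi\{e(x|S)\}$ or $f(x|S)=\varphi\{z(x|S)\}$. Define

$$\mathrm{CV}(\varphi)=\frac1N\sum_{x\in S}f(x|S\setminus\{x\}),\qquad \mathrm{PE}(\varphi)=\int f(x|S)\,P(dx),$$

with $\mathrm{CV}=0$ if $N=0$. The target PE is the true average score at a new site, given the realized field and data. We study

$$\Delta(\varphi)=E\|\mathrm{CV}(\varphi)-\mathrm{PE}(\varphi)\|^2 .$$

Let $d(w,w')=|w-w'|/\max(|w|,|w'|)$, with $d(0,0)=0$. For $\Lambda\ge1$, let $\Phi(\Lambda)$ be the class of functions $\varphi$ from $\mathbb R$ to a Euclidean space such that

$$\|\varphi(w)\|\le1,\qquad \|\varphi(w)-\varphi(w')\|\le\Lambda\, d(w,w').$$

This class is unchanged when $w$ is rescaled. Bounds over it therefore remain informative however small the kriging errors are.

The score $\mathrm I(w>0)$ belongs to $\Phi(1)$. The class $\Phi(2)$ contains $\min(w^2/T,1)$ for every $T>0$, and it contains

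$$\varphi_G(w)=\exp(-w^2/2).$$

Indeed, for $0<|w|$ and $|w'|\le|w|$, each of these two scores changes by at most $1-(w'/w)^2\le2d(w,w')$. For $\varphi_G$, this follows from $a^b\le ab+1-b$ for $a,b\in[0,1]$.

### 2.3 | The partial correlation index

Let $\mathbf Q=\mathbf V_S^{-1}$ and $R_{ij}=Q_{ij}/(Q_{ii}Q_{jj})^{1/2}$. For $i\ne j$, it is standard that $R_{ij}=-\rho(x_i,x_j|S\setminus\{x_i,x_j\})$. Define

$$\widehat\kappa=\frac1{N^2}\sum_{i,j=1}^N R_{ij}^2,\qquad \kappa=E\widehat\kappa,$$

with $\widehat\kappa=0$ if $N=0$. The index $\kappa$ does not involve the field. Its unbiased estimate $\widehat\kappa$ is computed from the same matrix $\mathbf Q$ as the LOO residuals.

Throughout, $X$ and $X'$ denote further independent draws from $P$. Put $r_k=E\rho^2(X,X'|S_k)$. Under (Design-N), the index equals

$$\kappa_N=\frac1N+\Big(1-\frac1N\Big)r_{N-2}. \tag{1}$$

## 3 | STATISTICAL PROPERTIES

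The first theorem gives the exact order of the worst-case error for every working covariance.

**Theorem 1.** Assume (Design-P).

(i) For every field and every $\varphi\in\Phi(\Lambda)$, with raw or standardized errors,
$$\Delta(\varphi)\le80\Lambda^2\kappa .$$

(ii) If $V_0$ is continuous, then for the working Gaussian field, with standardized errors,
$$\Delta(\varphi_G)\ge\kappa/16 .$$

For continuous $V_0$, the supremum of $\Delta(\varphi)$ over all fields, all $\varphi\in\Phi(2)$ and both types of error thus lies between $\kappa/16$ and $320\kappa$. Up to an absolute constant, the correctly specified Gaussian field is the worst case.

For a fixed sample size, let $\Phi_0(\Lambda)$ consist of those $\varphi:\mathbb R\to[0,1]$ in $\Phi(\Lambda)$ that are $\Lambda$-Lipschitz in the ordinary sense and satisfy $|w|\varphi(w)\le1$. Note that $\varphi_G\in\Phi_0(2)$.

**Theorem 2.** Assume (Design-N) and use standardized errors.

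(i) For every field and every $\varphi\in\Phi_0(\Lambda)$, we have $\Delta(\varphi)\le910\Lambda^2\kappa_N^{1/4}$.

(ii) If $V_0$ is continuous, then $\Delta(\varphi_G)\ge\kappa_N/16$ for the working Gaussian field.

(iii) Along any sequence of $(P,\lambda,V,N)$ with continuous $V_0$, the following are equivalent:

- (a) $\kappa_N\to0$;
- (b) $\Delta(\varphi_G)\to0$ for the working Gaussian field;
- (c) $\Delta(\varphi)\to0$ uniformly over all fields, for each continuous real $\varphi$ that vanishes at infinity.

The next theorem shows that $\kappa$ is small unless the working kriging variance decreases very quickly. Let

$$G_k=E\log\{\sigma^2(X)/v(X|S_k)\}\in[0,\infty].$$

**Theorem 3.**

(i) Under (Design-P), $\kappa\le3/\nu+G_{\lceil2\nu\rceil}/\sqrt\nu$.

(ii) If $\sigma^2(x)\le A\tau^2(x)$ for all $x$, then $\kappa_N\le A/N$ under (Design-N). Under (Design-P),
$$\kappa\le\min\{2A/\nu,\ 3/\nu+\nu^{-1/2}\log A\}. \tag{2}$$

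(iii) Write $\Delta_N$ for $\Delta$ under (Design-N). For every field, every $[0,1]$-valued $\varphi\in\Phi(\Lambda)$ and every $K\ge1$, with raw or standardized errors,
$$\frac1K\sum_{N=K+1}^{2K}\Delta_N(\varphi)\le\frac{5+5\Lambda^2G_{2K+1}}{K}.$$

By (2) and Theorem 1, a nugget with $\log A=o(\sqrt\nu)$ makes LOO validation consistent under (Design-P), for every $V_0$ and every field.

**Remark.** Fixed monitoring stations with records missing completely at random can be treated in the same way. Let $\mathcal X$ be finite, and let each point belong to $S$ independently with probability $\pi\in(0,1)$. For $\varphi\in\Phi(\Lambda)$,

$$E\Big\|\frac{\sum_{x\in S}f(x|S\setminus\{x\})}{|\mathcal X|\pi}-\frac{\sum_{x\notin S}f(x|S)}{|\mathcal X|(1-\pi)}\Big\|^2\le\frac1{|\mathcal X|\pi(1-\pi)}+\frac{5\Lambda^2}{|\mathcal X|^2}\sum_{x\ne x'}E\rho^2(x,x'|S\setminus\{x,x'\}). \tag{3}$$

## 4 | EXAMPLES

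**Case 1: nonstationary covariances without a nugget.** Let $\mathcal X\subset\mathbb R^3$, let $\boldsymbol s$ have a bounded density, and let $\sigma^2$ be bounded. Suppose that $V$ is a Matérn covariance plus an arbitrary positive semidefinite kernel.

The Matérn reproducing kernel Hilbert space is a Sobolev space $H^b$ with $b>3/2$. Let $\delta$ be the smaller of 1 and the spatial distance from $X$ to $S_k$. A smooth bump of radius $\delta$ that equals 1 at $X$ vanishes on $S_k$ and has squared norm $O(\delta^{3-2b})$. By the reproducing property and the Cauchy–Schwarz inequality, the Matérn kriging variance is at least $c\delta^{2b-3}$. Adding a positive semidefinite kernel can only increase it.

Since $\Pr(\delta\le a)\le Cka^2$ for $a<1$, we get $G_k=O(\log k)$. Hence $\Delta(\varphi)=O(\Lambda^2\nu^{-1/2}\log\nu)$ under (Design-P), for every field. The average in Theorem 3(iii) is $O(\Lambda^2K^{-1}\log K)$.

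**Case 2: failure, and validity without stability.** Let $P$ be uniform on $[0,1]$, $\lambda=0$ and $V(x,x')=\operatorname{sech}\{\theta(x-x')\}$. The addition formula for $\cosh$ and induction on $S$ give

$$V(x,x'|S)=V(x,x')\prod_{s\in S}\tanh\{\theta(x-s)\}\tanh\{\theta(x'-s)\}.$$

Thus $r_k=E\operatorname{sech}^2\{\theta(X-X')\}$ for all $k$. For $\theta=1$ we have $r_k>0.4$, so LOO validation is inconsistent even when the model is correct.

If instead $\theta\to\infty$ and $\nu\to\infty$, then $r_k\le2/\theta$ and $\kappa\to0$. Take $y(x)=V(x,0)$, so that $e(x|S)=V(x,0|S)$. The sign of this error is determined by the parity of the number of sites in $(0,x)$. Adding one random site therefore changes the score $\mathrm I\{e(X|S)>0\}$ with probability $1/2$. The score is unstable at every sample size, yet Theorem 1 gives consistency.

**Case 3: the order $\nu^{-1/2}$ can occur.** Let $P=N(\mathbf 0,\mathbf I_p)$, $V_0(x,x')=x^Tx'$ and $\tau=p^{-2}$. Then $G_k\le\log(1+p^5)$ for all $k$.

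For $N=p+1$, let $\mathbf X$ be the $N\times p$ matrix of sites. Then $\tau^2\mathbf Q=\mathbf a\mathbf a^T+\mathbf E$, where $\mathbf a$ is a unit null vector of $\mathbf X^T$ and $\|\mathbf E\|\le\tau^2\operatorname{tr}(\mathbf X^T\mathbf X)^{-1}$. The trace is a sum of $p$ reciprocals of $\chi^2_2$ variables. By a union bound, it is at most $5p^2$ with probability at least 0.9.

On that event $\|\mathbf E\|\le5p^{-2}$. The vector $\mathbf a$ is uniform on the sphere up to sign, so $pa_1^2$ and $pa_2^2$ have $\chi_1^2$ limits. Hence $\liminf_p ER_{12}^2\ge0.9$, and $\kappa_{p+1}\ge1/2$ for large $p$.

Thus LOO validation can fail at a particular fixed sample size even when $G_N=O(\log N)$. Under (Design-P) with $\nu=p+1$, we obtain $\kappa\ge\frac12\Pr(N=p+1)\ge c\nu^{-1/2}$. In this example, Theorem 3(i) is sharp up to a logarithmic factor.

## 5 | APPLICATION TO PREDICTION AND COVARIANCE SELECTION

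### 5.1 | Mean squared errors and prediction intervals

We assume (Design-P) and use raw errors in this section. The criterion of [2] is the mean squared prediction error. With equal weight on each observation, it and its target are

$$\mathrm{MSPE}=\frac1N\sum_{x\in S}e^2(x|S\setminus\{x\}),\qquad \mathrm{PE}_2=\int e^2(x|S)P(dx).$$

Because the squared error is unbounded, a tail condition is needed here.

**Corollary 1.** Suppose that $\mu=Ee^2(X|S)\in(0,\infty)$. For every $T>0$,

$$E\big[|\mathrm{MSPE}-\mathrm{PE}_2|\,\mathrm I(N\ge\nu/2)\big]\le18T\sqrt\kappa+3E\{e^2(X|S)-T\}_+ .$$

If $\kappa\to0$ and $e^2(X|S)/\mu$ is uniformly integrable, then $(\mathrm{MSPE}-\mathrm{PE}_2)/\mu\to0$ in probability.

Selection by error quantiles needs no tail condition. Consider $M$ working models, for example $M$ bandwidth pairs, with indices $\kappa^{(1)},\dots,\kappa^{(M)}$. Let $\widehat F_m$ be the empirical distribution function of the absolute LOO errors of model $m$. Let $F_m(q)=P\{x:|e_m(x|S)|\le q\}$ be the true conditional coverage of its kriging interval of half-width $q$.

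Fix $\alpha\in(0,1)$, $\eta\in(0,1]$, $q_0>0$ and $J=2^\ell$, and put $q_j=q_0(1+\eta)^j$. Let $\widehat q_m$ be the smallest $q_j$, $1\le j\le J$, with $\widehat F_m(q_{j-1})\ge1-\alpha$. Set $\widehat q_m=\infty$ if there is none. Choose $\widehat m$ to minimize $\widehat q_m$.

**Corollary 2.** For every field and every $\epsilon>0$, the following statements hold with probability at least

$$1-5120\,(\ell+1)^2\eta^{-2}\epsilon^{-2}\sum_{m=1}^M\kappa^{(m)} .$$

(i) The selected interval has conditional coverage $F_{\widehat m}(\widehat q_{\widehat m})\ge1-\alpha-\epsilon$.

(ii) If any model $m$ has $F_m(q)\ge1-\alpha+\epsilon$ for some $q\in[q_0,q_{J-2}]$, then $\widehat q_{\widehat m}\le(1+\eta)^3q$.

The comparison in (ii) is multiplicative. The range $q_J/q_0$ of the grid enters the probability only through its iterated logarithm.

### 5.2 | Estimated covariances

Split $S$ by independent coin flips into two parts with expected sizes $\nu_1$ and $\nu_2\ge1$. Estimate $\lambda$ and $V$ from the first part by any method that returns a positive semidefinite kernel and a nugget with $0<\sigma^2\le A\tau^2$. Compute LOO errors on the second part, kriging from all remaining observations in both parts.

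Given the field and the first part, the second part is a Poisson process. The predictor is then kriging with the working model conditioned on the first part. This conditioning preserves the nugget and reduces the variance. Theorem 1(i) and both corollaries therefore hold conditionally, with $\kappa\le3/\nu_2+\nu_2^{-1/2}\log A$. The covariance estimate need not be consistent.

Splitting is unnecessary for fully local procedures. Suppose the whole predictor, including its mean and covariance estimates, is refitted without the omitted observation and uses only data within time distance $h$ of the target. Identity (A2) below then gives $\Delta\le4/\nu+8\Pr(|t-t'|\le h)$ for any score bounded by 1, where $t,t'$ are the times of $X,X'$. This is a locality bound of the type in [9]. It covers the local version of the procedure in [2], provided that the mean is also refitted.

## 6 | CONCLUDING REMARKS

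At randomly sampled sites, the worst-case reliability of LOO kriging is determined by the partial correlations of the working covariance. Under Poisson sampling, no dependence, nonstationarity or non-Gaussianity of the true field can make the error exceed a constant multiple of its value under the working Gaussian model, in the sense of Theorem 1.

The results concern prediction at a new site from the sampling distribution. They do not cover forecasting, preferential sampling, or designs with a prescribed number of sites at each time. They also do not cover global kriging with a covariance fitted to the validated observations, except through a choice among finitely many candidates. For fixed $N$, the bounds $\kappa_N$ and $\kappa_N^{1/4}$ characterize consistency but do not match, and we do not know the optimal exponent. The numerical constants have not been optimized.

## APPENDIX: PROOFS

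All upper bounds are proved with the field held fixed. They extend to random fields by independence. Sampled sites are almost surely distinct because $P$ has no atoms.

### A.1 | Two lemmas

For distinct $x,x'\notin S$, write $D_{x'}f(x)=f(x|S\cup\{x'\})-f(x|S)$.

**Lemma 1.** For $\varphi\in\Phi(\Lambda)$, with raw or standardized errors,

$$\|D_{x'}f(x)\|\,\|D_xf(x')\|\le5\Lambda^2\rho^2(x,x'|S).$$

*Proof.* Write $z=z(x|S)$, $z'=z(x'|S)$ and $\rho=\rho(x,x'|S)$. The usual updating formulas are

$$e(x|S\cup\{x'\})=v(x|S)^{1/2}(z-\rho z'),\qquad v(x|S\cup\{x'\})=v(x|S)(1-\rho^2). \tag{A1}$$

The same formulas hold with $x$ and $x'$ exchanged. Put $d_1=d(z,z-\rho z')$ and $d_2=d(z',z'-\rho z)$. If $zz'\neq0$, then

$$d_1d_2\le\frac{|\rho z'|}{|z|}\cdot\frac{|\rho z|}{|z'|}=\rho^2 .$$

If $zz'=0$, then $d_1d_2=0$. Since $d$ is scale invariant, the product for raw errors is at most $\Lambda^2d_1d_2\le\Lambda^2\rho^2$.

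Standardized errors are also divided by $(1-\rho^2)^{1/2}$, and $d\{w,w(1-\rho^2)^{-1/2}\}\le\rho^2$. With $\alpha_i=\min(2,\Lambda d_i)$, the product is therefore at most

$$\min(2,\alpha_1+\Lambda\rho^2)\min(2,\alpha_2+\Lambda\rho^2)\le\alpha_1\alpha_2+4\Lambda\rho^2\le5\Lambda^2\rho^2 .\qquad\square$$

**Lemma 2.** For all $k,k'\ge0$, we have $r_k\le4(|k-k'|+2)^2r_{k'}$.

*Proof.* For a nonsingular correlation matrix $\Gamma$, let $\Gamma^*$ be $\Gamma^{-1}$ rescaled to have unit diagonal. Then $(\Gamma^*)^*=\Gamma$.

We claim that $|\Gamma^*_{12}|\le2\|\Gamma-\mathbf I\|_F$. This is trivial if $\|\Gamma-\mathbf I\|_F\ge1/2$. Otherwise, the Neumann series gives $\|\Gamma^{-1}-\mathbf I\|\le2\|\Gamma-\mathbf I\|_F$. The diagonal entries of $\Gamma^{-1}$ are at least 1, so the claim follows.

Let $k<k'$. Let $\Gamma$ be the working conditional correlation matrix, given $S_k$, of $l=k'-k+2$ further independent sites. The off-diagonal entries of $\Gamma$ have second moment $r_k$, and those of $\Gamma^*$ have second moment $r_{k'}$. Applying the claim to $\Gamma$ and to $\Gamma^*$ gives $r_{k'}\le4l^2r_k$ and $r_k\le4l^2r_{k'}$. $\square$

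### A.2 | Proof of Theorem 1

(i) The Mecke formula [21] states that $E\sum_{x\in S}g(x,S\setminus\{x\})=\nu Eg(X,S)$ for integrable $g$. The corresponding formula for ordered pairs of distinct points has the factor $\nu^2$. With $U=\sum_{x\in S}f(x|S\setminus\{x\})$, these formulas give

$$
\begin{aligned}
E\|U\|^2&=\nu E\|f(X|S)\|^2+\nu^2E\langle f(X|S\cup\{X'\}),f(X'|S\cup\{X\})\rangle,\\
E\langle U,\mathrm{PE}\rangle&=\nu E\langle f(X|S),f(X'|S\cup\{X\})\rangle,\\
E\|\mathrm{PE}\|^2&=E\langle f(X|S),f(X'|S)\rangle .
\end{aligned}
$$

Combining them, and using the symmetry of $X$ and $X'$, we obtain the isometry

$$E\|U/\nu-\mathrm{PE}\|^2=\nu^{-1}E\|f(X|S)\|^2+E\langle D_{X'}f(X),D_Xf(X')\rangle . \tag{A2}$$

This holds for any bounded measurable $f$.

Put $\bar r=E\rho^2(X,X'|S)$. By Lemma 1, (A2) is at most $1/\nu+5\Lambda^2\bar r$. Also $\|\mathrm{CV}-U/\nu\|\le|N/\nu-1|$, which has second moment $1/\nu$. Hence

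$$\Delta(\varphi)\le4/\nu+10\Lambda^2\bar r\le10\Lambda^2(1/\nu+\bar r).$$

By the Mecke formula and $\widehat\kappa\le1$,

$$1/\nu+\bar r=E(\widehat\kappa N^2/\nu^2)\le2\kappa+2E(N/\nu-1)^2=2\kappa+2/\nu .$$

Finally, the Cauchy–Schwarz inequality gives

$$\kappa\ge E\{N^{-1}\mathrm I(N\ge1)\}\ge(1-e^{-\nu})^2/\nu\ge1/(3\nu). \tag{A3}$$

Thus $1/\nu+\bar r\le8\kappa$, which proves (i).

(ii) Condition on the locations in $S$, but not on their marks, and suppose $N\ge1$. The standardized LOO errors are $\{\mathbf Q(\mathbf y_S-\boldsymbol\lambda_S)\}_i/Q_{ii}^{1/2}$. They are jointly normal with covariance matrix $(R_{ij})$.

For standard normal $Z,Z'$ with correlation $r$,

$$\operatorname{Cov}\{\varphi_G(Z),\varphi_G(Z')\}=(4-r^2)^{-1/2}-1/2\ge r^2/16 .$$

The conditional variance of CV is therefore at least $\widehat\kappa/16$.

The quantity PE is a functional of the Gaussian field

$$W(x)-\mathbf V_{xS}\mathbf Q(\mathbf y_S-\boldsymbol\lambda_S),\qquad x\notin S.$$

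This field is uncorrelated with $\mathbf y_S$, and hence independent of it. Since CV is a function of $\mathbf y_S$, the conditional variance of $\mathrm{CV}-\mathrm{PE}$ is also at least $\widehat\kappa/16$. Taking expectations proves (ii). $\square$

### A.3 | Proof of Theorem 2

For a $[0,1]$-valued score in $\Phi(\Lambda)$, with either type of error, define

$$
\begin{aligned}
a_k&=E\,f(X|S_k\cup\{X'\})f(X'|S_k\cup\{X\}),\\
b_k&=E\,f(X|S_k\cup\{X'\})f(X'|S_k),\\
c_k&=E\,f(X|S_k)f(X'|S_k).
\end{aligned}
$$

All three lie in $[0,1]$. Expanding the square and using exchangeability gives, for $k\ge2$,

$$0\le\Delta_k\le1/k+a_{k-2}-2b_{k-1}+c_k . \tag{A4}$$

By Lemma 1,

$$T_k:=a_k-2b_k+c_k=E\{D_{X'}f(X)D_Xf(X')\}\le5\Lambda^2r_k . \tag{A5}$$

(i) Now use standardized errors and $\varphi\in\Phi_0(\Lambda)$. Put $H_k=a_k-b_k$, $\tilde z=z(X|S_k\cup\{X'\})$ and $\tilde z'=z(X'|S_k\cup\{X\})$. With $\rho=\rho(X,X'|S_k)$, (A1) gives

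$$z(X'|S_k)=(\tilde z'+\rho\tilde z)(1-\rho^2)^{-1/2}.$$

The two Lipschitz conditions and $|w|\varphi(w)\le1$ imply

$$\varphi(\tilde z)\,\big|\varphi(\tilde z')-\varphi\{z(X'|S_k)\}\big|\le\varphi(\tilde z)(\Lambda|\rho\tilde z|+\Lambda\rho^2)\le2\Lambda|\rho| .$$

Hence $|H_k|\le2\Lambda\sqrt{r_k}$. Rewrite (A4) as

$$\Delta_k\le1/k+(a_{k-2}-2a_{k-1}+a_k)+2(H_{k-1}-H_k)+T_k .$$

Take an integer $1\le L\le N/2$ and weights $w_k=(1-|k-N|/L)_+$. Since $w_N=1$ and every $\Delta_k$ is nonnegative, $\Delta_N\le\sum_kw_k\Delta_k$.

Put $B=\sum_{k=N-L}^{N+L-1}r_k$. Summation by parts bounds the four weighted sums as follows:

$$
\begin{aligned}
\sum_kw_k/k&\le2L/N,\\
\sum_kw_k(a_{k-2}-2a_{k-1}+a_k)&=(a_{N-L-1}-2a_{N-1}+a_{N+L-1})/L\le2/L,\\
2\sum_kw_k(H_{k-1}-H_k)&\le\frac{4\Lambda}{L}\sum_{k=N-L}^{N+L-1}\sqrt{r_k}\le4/L+2\Lambda^2B,\\
\sum_kw_kT_k&\le5\Lambda^2B .
\end{aligned}
$$

By Lemma 2 and (1), $B\le2L\cdot4(L+3)^2r_{N-2}\le128L^3\kappa_N$. Therefore

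$$\Delta_N\le6/L+2L/N+896\Lambda^2L^3\kappa_N .$$

Choose $L=\lfloor\kappa_N^{-1/4}\rfloor$. This is admissible because $1/N\le\kappa_N\le1$ and $N\geq 2$. It gives $\Delta_N\le(14+896\Lambda^2)\kappa_N^{1/4}$, proving (i).

(ii) The proof of Theorem 1(ii) applies unchanged.

(iii) Clearly (c) implies (b), and (b) implies (a) by (ii).

Assume (a). Let $\varphi$ be nonnegative, Lipschitz and supported in $[-q,q]$. After multiplication by a positive constant, it satisfies $\varphi\le1$ and $|w|\varphi(w)\le1$. It also belongs to some $\Phi(\Lambda)$. To see this, use the ordinary Lipschitz bound when $\max(|w|,|w'|)\le2q$. Otherwise either both values of $\varphi$ vanish or $d(w,w')\ge1/2$.

Thus (i) gives (c) for such $\varphi$. Differences of these functions are uniformly dense in the continuous functions vanishing at infinity, so (c) follows. $\square$

### A.4 | Proof of Theorem 3 and the Remark

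By (A1), $G_{k+1}=G_k+E[-\log\{1-\rho^2(X,X'|S_k)\}]\ge G_k+r_k$. Since $G_0=0$,

$$\sum_{k<K}r_k\le G_K . \tag{A6}$$

(i) By Fourier inversion, every Poisson probability with mean $\nu$ is at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\nu(1-\cos\theta)}d\theta\le\Big(\frac{\pi}{8\nu}\Big)^{1/2}\le\nu^{-1/2}.$$

Also $E\{N^{-1}\mathrm I(N\ge1)\}\le2E(N+1)^{-1}\le2/\nu$, and $\Pr(N>2\nu)\le1/\nu$ by Chebyshev's inequality. Conditioning on $N$ and using (1) and (A6),

$$\kappa\le\frac2\nu+\nu^{-1/2}\sum_{2\le k\le2\nu}r_{k-2}+\frac1\nu\le\frac3\nu+\frac{G_{\lceil2\nu\rceil}}{\sqrt\nu}.$$

(ii) Since $v(x|S)\ge\tau^2(x)$, we have $G_k\le\log A$. This gives the second bound in (2).

Rescaling $\mathbf V_S$ to have unit diagonal does not change $R_{ij}$. After rescaling, $\mathbf Q\preceq A\mathbf I$ and $Q_{jj}\ge1$. Hence

$$\sum_jR_{ij}^2\le(\mathbf Q^2)_{ii}/Q_{ii}\le A .$$

Thus $\widehat\kappa\le A/N$, which gives the remaining bounds.

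(iii) Sum (A4) over $K<k\le2K$. The sum is at most

$$1+(a_{K-1}+a_K-a_{2K-1}-a_{2K})+2(b_{2K}-b_K)+\sum_{k=K+1}^{2K}T_k .$$

By (A5) and (A6), this is at most $5+5\Lambda^2G_{2K+1}$. $\square$

*Proof of (3).* Put $\xi_x=\mathrm I(x\in S)$ and $f_x=f(x|S\setminus\{x\})$. The vector inside the norm is

$$\{|\mathcal X|\pi(1-\pi)\}^{-1}\sum_x(\xi_x-\pi)f_x .$$

Because $f_x$ does not depend on $\xi_x$, each diagonal term in the second moment of the sum is at most $\pi(1-\pi)$. For $x\ne x'$, condition on all the other indicators. The cross term is then $\pi^2(1-\pi)^2\langle D_{x'}f(x),D_xf(x')\rangle$, evaluated at $S\setminus\{x,x'\}$. Lemma 1 completes the proof. $\square$

### A.5 | Proofs of the corollaries

*Corollary 1.* Write $w^2=T\min(w^2/T,1)+(w^2-T)_+$. By Theorem 1(i), the first part contributes at most $T\sqrt{320\kappa}\le18T\sqrt\kappa$.

Let $\beta=E\{e^2(X|S)-T\}_+$. The second part contributes $\beta$ through $\mathrm{PE}_2$. On $\{N\ge\nu/2\}$ it contributes at most $2\beta$ through MSPE, by the Mecke formula.

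For the last assertion, (A3) shows that $\nu\to\infty$, so $\Pr(N<\nu/2)\to0$. Take $T=C\mu$, pass to the limit, and then let $C\to\infty$. $\square$

*Corollary 2.* We use the Rademacher–Menshov dyadic decomposition. For $1\le j\le J$, let $\chi_j(w)$ equal 1 for $|w|\le q_{j-1}$ and 0 for $|w|\ge q_j$, and let it be linear in $\log|w|$ in between. Put $\chi_0=0$.

For $0\le p\le\ell$, let $\psi_p$ be the vector with components $\chi_{i2^p}-\chi_{(i-1)2^p}$, $1\le i\le2^{\ell-p}$. These components are nonnegative and sum to at most 1, so $\|\psi_p\|\le1$. If $0<d(w,w')\le1/2$, then

$$\|\psi_p(w)-\psi_p(w')\|\le2\sum_j|\chi_j(w)-\chi_j(w')|\le\frac{2\big|\log|w/w'|\big|}{\log(1+\eta)}\le\frac8\eta\, d(w,w').$$

The final bound is trivial when $d(w,w')>1/2$. Hence $\psi_p\in\Phi(8/\eta)$.

By the binary expansion of $j$, each $\chi_j$ is a sum of at most one component of each $\psi_p$. The Cauchy–Schwarz inequality and Theorem 1(i) give, for model $m$,

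$$E\max_j|\mathrm{CV}(\chi_j)-\mathrm{PE}(\chi_j)|^2\le(\ell+1)\sum_{p=0}^{\ell}\Delta(\psi_p)\le5120(\ell+1)^2\eta^{-2}\kappa^{(m)} .$$

By Markov's inequality and a union bound, all these differences are at most $\epsilon$ with the stated probability. On that event, for all $m$ and $j$,

$$\widehat F_m(q_{j-1})\le F_m(q_j)+\epsilon,\qquad F_m(q_{j-1})\le\widehat F_m(q_j)+\epsilon .$$

The first inequality gives (i). For (ii), let $q_i$ be the smallest grid point not below $q$. The second inequality gives $\widehat F_m(q_{i+1})\ge1-\alpha$. Therefore $\widehat q_{\widehat m}\le\widehat q_m\le q_{i+2}\le(1+\eta)^3q$. $\square$
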